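# Continuous-time stochastic approximation for periodic elliptic equations with nondegenerate noise in the leading terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Robbins–Monro procedure for a scalar elliptic equation on a torus when the observation error contains second derivatives of the iterate. This happens if the diffusion coefficient is measured with white noise. The resulting Itô equation violates the stochastic parabolicity condition for every gain, and all its moments of order greater than one may be infinite. For smooth data and a nondegenerate second-order part of the noise, we show that it is nevertheless locally well posed, even if the drift and the noise are fully nonlinear. If it is started in the basin of a linearly stable root with a small Robbins–Monro gain, it converges with probability close to one. For dissipative semilinear equations with affine noise and a reaction term having three bounded derivatives, it converges almost surely, with no smallness assumption. The main tool is a nonconvex Lyapunov function built on a partition of the phase space.

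**Keywords:** stochastic approximation; stochastic parabolicity; second-order noise; Lyapunov functions.

**AMS MSC 2020:** 60H15; 62L20.

## 1 Introduction

### 1.1

The Robbins–Monro procedure searches for a root of a mapping $F$ whose values are available only up to a random error. Its continuous-time form, developed in [NCh], is the Itô equation

$$dX=\alpha(t)\big(F(X)\,dt+G(X)\,dW\big),\qquad X_0=y,\tag{1.1}$$

where $G(X)\,dW$ is the error and the gain $\alpha>0$ is square integrable but not integrable. Seidler and Žák [SZ] carried the Lyapunov function method for (1.1) over to Hilbert spaces and applied it to semilinear, $p$-Laplace and porous medium equations. (For discrete time see [KaR] and the references in [SZ].) In their examples $G$ is Lipschitz continuous in the norm of the state space. This describes, for instance, an inexactly known right-hand side.

Suppose instead that the differential operator itself is measured. If the conductivity in

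$$\operatorname{div}(a\nabla u)+g(u)=f_0$$

is observed as $a+\sum_j\beta_j\dot W^j$, the procedure reads

$$dX=\alpha(t)\big(\operatorname{div}(a\nabla X)+g(X)-f_0\big)\,dt+\alpha(t)\sum_j\operatorname{div}(\beta_j\nabla X)\,dW^j.\tag{1.2}$$

Now the noise has the same order as the drift. In the energy balance it contributes a positive term of order four, against a dissipation of order two. The coercivity, or stochastic parabolicity, condition of [Pa] and [KR] therefore fails however small $\alpha$ is, and it is not even clear that (1.2) defines a process.

We work with periodic boundary conditions and smooth coefficients, and assume that the second-order part of the noise is nondegenerate. For (1.2) this means $\sum_j\beta_j(x)^2>0$ for all $x$. We prove three results.

- For fully nonlinear second-order $F$ and $G$, equation (1.1) has a unique maximal smooth solution (Theorem 2.1).
- Suppose that the equation $\partial_tu=F(u)$ is parabolic along its trajectory from $y$ and that this trajectory tends to a linearly stable root. Then $X$ is global and tends to this root in $C^\infty$ with probability at least $1-C\int_0^\infty\alpha^2\,dt$ (Theorem 2.2).
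- For dissipative semilinear equations such as (1.2), with $g',g'',g'''$ bounded, there is a global solution from every $y\in H^1$, and it tends to the root in $L^2$ almost surely (Theorem 2.3).

Two earlier works are closest to ours. Lototsky and Rozovskii [LoR] solved linear equations with second-order noise in weighted Wiener chaos spaces, whose elements are generalized random variables. Brzeźniak and Veraar [BV] discovered that the parabolicity condition may be weakened for moments of order in $(1,2)$. In their Remark 3.11 they point to orders below one and leave stochastic integrability in that range open. Their drift has twice the order of the noise, and both operators are functions of one skew-adjoint operator, so that the equation can be solved explicitly. For variable coefficients, moment-dependent conditions of order at least two appear in [DLZ] and [GHV], and quasilinear equations with gradient noise are treated in [AV]. None of these results gives an ordinary random field solving (1.2) with variable coefficients.

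Our starting point is classical, see [Kh]. If $dx=\lambda x\,dW$ with $\lambda$ real and $0<q<1$, then $\mathbf E|x_t|^q$ decays at the rate $q(1-q)\lambda^2/2$. Concave functions of a norm have been used in the same way for SPDEs whose noise is parallel to the solution, e.g. in [BMX]. They do not suffice here. The second derivative of $\|u\|^q$ in a direction $Bu$ has the sign of $\|u\|^2\|Bu\|^2-(2-q)\langle Bu,u\rangle^2$, which is negative only if $Bu$ is sufficiently aligned with $u$. We therefore cut $u$ into pieces localized in space and frequency, on which all the noise operators are nearly scalar, and add up the $q$-th powers of the norms of the pieces. The singularity of the $q$-th power at zero is removed by attaching to each piece a small multiple of a frequency envelope of $u$, a device borrowed from [Ta].

Notation and the setting are fixed in the next two subsections. Section 2 contains the theorems and their proofs. Section 3 gives applications and shows where the results stop. We do not treat boundary value problems.

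### 1.2

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $D=-i\nabla$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\Lambda=\langle D\rangle$. The norm of $H^\sigma=H^\sigma(\mathbb T^d)$ is $\|u\|_\sigma=\|\Lambda^\sigma u\|$, where $\|\cdot\|$ is the $L^2$-norm. The same symbols are used for $\ell^2$-valued functions. We put

$$s_0=d+9.$$

Let $S_0$ be the orthogonal projection on the frequencies $|\xi|<2$, and $S_k$, $k\ge1$, that on $2^k\le|\xi|<2^{k+1}$. Set $S_{\le k}=\sum_{0\le i\le k}S_i$. The paraproduct is

$$T_pu=\sum_k(S_{\le k-3}\,p)\,S_ku.$$

Thus $\widehat{T_pu}(\xi)=\sum_{\xi'}\pi(\xi,\xi')\hat p(\xi-\xi')\hat u(\xi')$, where $\pi\in\{0,1\}$ and

$$\pi=1\ \Rightarrow\ |\xi-\xi'|\le|\xi'|/4,\qquad \pi=0\ \Rightarrow\ \langle\xi-\xi'\rangle\ge\langle\xi'\rangle/9.\tag{1.3}$$

Positive constants $c,C$ may change from line to line.

### 1.3

Let $W=(W^j)_{j\ge1}$ be independent real Wiener processes on a filtered probability space satisfying the usual conditions. Write $Ju=(\partial^\gamma u)_{|\gamma|\le2}\in\mathbb R^L$. For a function $\Phi$ on $\mathbb T^d\times\mathbb R^L$ we abbreviate $\Phi(\cdot,Ju)$ to $\Phi(u)$, and denote by $\Phi_\gamma$ the derivative of $\Phi$ in the variable occupied by $\partial^\gamma u$. Throughout we assume:

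**(A)** *$F:\mathbb T^d\times\mathbb R^L\to\mathbb R$ and $G:\mathbb T^d\times\mathbb R^L\to\ell^2$ are of class $C^\infty$, with $\ell^2$ real. The gain $\alpha$ is a Borel function, and $0<\inf_{[0,T]}\alpha\le\sup_{[0,T]}\alpha<\infty$ for every $T$.*

**(N)** *$\sum_{|\gamma|=2}G_\gamma\,\xi^\gamma\ne0$ in $\ell^2$ at all points of $\mathbb T^d\times\mathbb R^L$ and for all $\xi\in\mathbb R^d\setminus\{0\}$.*

Initial conditions are deterministic and real-valued.

**Definition 1.1.** *A maximal smooth solution of (1.1) consists of a stopping time $\zeta>0$ and an adapted process $X$ with paths in $C([0,\zeta);C^\infty)$, such that (1.1) holds on $[0,\zeta)$ and $\sup_{t<\zeta}\|X_t\|_{s_0}=\infty$ almost surely on $\{\zeta<\infty\}$.*

We need a crude form of Bony's paralinearization theorem [Bo]. The proof is that of Meyer [Me].

**Lemma 1.2.** *Let $\Phi$ be smooth with values in $\mathbb R$ or $\ell^2$, let $s>s_0$ be an integer and $\|e\|_{s-1}\le K$. Put $p_\gamma=\Phi_\gamma(e)$. Then*

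$$\Phi(e)-\Phi(0)=\sum_{|\gamma|\le2}T_{p_\gamma}\partial^\gamma e+r,\qquad \|r\|_{s+3}\le C\|e\|_{s-1},\qquad \sum_\xi\langle\xi\rangle|\hat p_\gamma(\xi)|\le C.$$

*The constant depends on $d,s,K$ and on bounds for finitely many derivatives of $\Phi$ on a compact set.*

*Proof.* Let $w=Je$, $p=(p_\gamma)$ and $i=s-3-d\ge7$. Both $w$ and $p$ are bounded in $H^{s-3}$, so $\sum_\xi\langle\xi\rangle^i(|\hat w(\xi)|+|\hat p(\xi)|)\le C$. Telescoping gives

$$r=\sum_k(b_k-S_{\le k-3}\,p)\cdot S_kw,\qquad b_k=\Big(\int_0^1\Phi_\gamma(\cdot,S_{\le k-1}w+tS_kw)\,dt\Big)_\gamma.$$

The functions $b_k$ and $S_{\le k-3}\,p$ differ from $p$ by at most $C2^{-ki}$ uniformly. By the chain rule and interpolation, their $C^{s+3}$-norms are at most $C2^{k(s+3-i)}$. Hence their difference has $C^n$-norm at most $C2^{k(n-i)}$ for $0\le n\le s+3$. The $k$-th term of $r$ thus has $H^{s+3}$-norm at most $C2^{k(s+3-i)}\|S_kw\|\le C2^{k(6-i)}\|e\|_{s-1}$, which is summable. $\square$

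## 2 Main results

The first theorem requires no ellipticity of $F$.

**Theorem 2.1.** *Assume* (A) *and* (N). *For every $y\in C^\infty$, equation (1.1) has a unique maximal smooth solution.*

For convergence we use the following hypotheses, in which $\kappa>0$.

**(H1)** *$\alpha\in L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$.*

**(H2)** *$\bar u\in C^1(\mathbb R_{\ge0};C^\infty)$ solves $\partial_t\bar u=F(\bar u)$ and converges in $C^\infty$ to a root $u_*$ of $F$. Moreover, $\sum_{|\gamma|=2}F_\gamma(\bar u(t))\,\xi^\gamma\ge\kappa|\xi|^2$ on $\mathbb T^d$ for all $t$ and $\xi$.*

**(H3)** *There is a smooth function $\varpi>0$ such that $A_*=\sum_\gamma F_\gamma(u_*)\partial^\gamma$ satisfies $\langle A_*e,\varpi e\rangle\le-\kappa\|e\|^2$ for all real $e\in C^\infty$.*

The constant trajectory $\bar u\equiv u_*$ is allowed in (H2).

**Theorem 2.2.** *Assume* (A), (N) *and* (H1)–(H3). *There is a constant $C$, independent of $\alpha$ and of $y\in C^\infty$, such that the maximal smooth solution satisfies*

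$$\mathbf P\Big\{\zeta=\infty,\ \lim_{t\to\infty}X_t=u_*\text{ in }C^\infty\Big\}\ge1-C\Big(\|y-\bar u(0)\|_{s_0+4}^2+\int_0^\infty\alpha^2\,dt\Big).$$

**Theorem 2.3.** *Assume* (A), (N) *and* (H1). *Let*

$$F(u)=Au+g(u)-f_0,\qquad G(u)=Bu+h_0,$$

*where $A$ and $B$ are linear second-order differential operators, $\sum_{|\gamma|=2}F_\gamma\,\xi^\gamma\ge\kappa|\xi|^2$, and $g',g'',g'''$ are bounded on $\mathbb R$. Suppose that $u_*\in C^\infty$ is a root of $F$ and*

$$\langle F(u),u-u_*\rangle\le-\kappa\|u-u_*\|^2\quad\text{for all }u\in H^2.\tag{2.1}$$

*Then for every $y\in H^1$, equation (1.1) has a unique adapted solution with paths in $C(\mathbb R_{\ge0};L^2)\cap L^2_{\rm loc}(\mathbb R_{\ge0};H^2)$. It satisfies*

$$\lim_{t\to\infty}\|X_t-u_*\|=0\ \text{ almost surely},\qquad \lim_{t\to\infty}\mathbf E\|X_t-u_*\|^q=0\ \text{ for all }q\in(0,1).$$

**Remark 2.4.** a) Hypothesis (H3) holds whenever the principal eigenvalue $\lambda_1$ of $A_*$ is negative. Let $\phi,\phi^*>0$ be the principal eigenfunctions of $A_*$ and of its adjoint, let $a$ be the matrix of leading coefficients, and put $\varpi=\phi^*/\phi$. Then

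$$\langle A_*e,\varpi e\rangle=\lambda_1\int\varpi e^2-\int\phi\phi^*\,a\nabla(e/\phi)\cdot\nabla(e/\phi).$$

b) In [SZ] all moments of order less than two converge. Here those of order greater than one may be infinite at every positive time, see Example 3.3.

We now construct the Lyapunov function. Fix $q\in(0,1)$, $s,\sigma\in\mathbb R$ and $M,N>0$ with

$$Mq>sq+4,\qquad 2\sigma>sq+M(2-q),\qquad Nq\ge2M+|s|+19,\qquad N\ge|\sigma|+1.\tag{2.2}$$

Let $\delta,\eta\in(0,1/4)$. Take smooth partitions of unity on $\mathbb T^d$ and on the annulus $\{1\le|\xi|\le2\}$, whose members are supported in balls of radius $\delta$ centred in these sets. Enumerate all pairs of members as $(\chi_\nu,\phi_\nu)$, $\nu=1,\dots,m$, with centres $(x_\nu,\xi_\nu)$. Set

$$\Pi_{0\nu}=S_0,\qquad \Pi_{n\nu}=\chi_\nu\,\phi_\nu(2^{-n}D)\quad(n\ge1),\qquad \omega_n=\sum_k2^{-N|n-k|}S_k,$$

and $v_{n\nu}(e)=(\Pi_{n\nu}e,\ \eta\,\omega_ne)$. We regard $v_{n\nu}(e)$ as an element of the complex space $L^2\oplus L^2$ with the real scalar product $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$. Directly from the definitions,

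$$\|S_ne\|\le\sum_\nu\|\Pi_{n\nu}e\|,\qquad \|v_{n\nu}(e)\|\le C\|\omega_ne\|\le C2^{-n\sigma'}\|e\|_{\sigma'}\quad(|\sigma'|\le N).\tag{2.3}$$

For $\rho>0$ put $\rho_n=\rho2^{-Mn}$, $z_{n\nu}=\|v_{n\nu}(e)\|$, $Z_{n\nu}=(\rho_n^2+z_{n\nu}^2)^{1/2}$, and define

$$V(e)=\sum_{n,\nu}2^{nsq}\big(Z_{n\nu}^q-\rho_n^q\big).$$

Its derivatives are understood termwise. With the indices $n,\nu$ suppressed, and for $h=(h_j)$,

$$V'(e)f=q\sum_{n,\nu}2^{nsq}Z^{q-2}\big(v(e),v(f)\big),$$

$$V''(e)[h]=q\sum_{n,\nu}2^{nsq}Z^{q-2}\sum_j\Big\{\|v(h_j)\|^2-(2-q)Z^{-2}\big(v(e),v(h_j)\big)^2\Big\}.$$

Dissipation will be measured by

$$\mathcal E_\lambda=\mathcal E_\lambda(e)=\sum_n2^{n(sq+\lambda)}\Theta_n(\|S_ne\|),\qquad \Theta_n(t)=t^2(\rho_n^2+t^2)^{q/2-1}.$$

The functions $\Theta_n$ are increasing and subadditive in $t^2$. For $\theta\in[0,1]$,

$$\theta^2\Theta_n(t)\le\Theta_n(\theta t)\le\theta^q\Theta_n(t),\qquad \Theta_n\le4^{M|n-k|}\Theta_k,\qquad t^q-\rho_n^q\le\Theta_n(t)\le t^q.\tag{2.4}$$

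Separating small and large $n$, we get for $0\le\lambda'<\lambda$ and $\varepsilon>0$

$$\mathcal E_{\lambda'}\le\varepsilon\mathcal E_\lambda+C_\varepsilon\min\{\mathcal E_0,\Theta_0(\|e\|)\}.\tag{2.5}$$

Finally, for $\mu\in\{2,6\}$ let $\mathfrak P_\mu(K)$ be the set of operators

$$P=\sum_{|\gamma|\le\mu}T_{p_\gamma}\partial^\gamma+Q,\qquad \sum_\xi\langle\xi\rangle|\hat p_\gamma(\xi)|\le K,\qquad \|Qu\|_N\le K\|u\|_{-N},$$

where the $p_\gamma$ take values in $\mathbb R$ or $\ell^2$. The symbol $p(x,\xi)=\sum_{|\gamma|=\mu}p_\gamma(x)(i\xi)^\gamma$ is real, because $\mu$ is even. By (1.3), a real differential operator of order $\mu$ belongs to $\mathfrak P_\mu(K)$, with $K$ controlled by a sufficiently high Sobolev norm of its coefficients.

**Proposition 2.5.** *Given the parameters (2.2) and $K,\kappa>0$, one can choose $\delta$ and $\eta$ so that the following statements hold, with constants independent of $\rho$, $e$ and $P$.*

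*i) $c\,\mathcal E_0\le V\le C\mathcal E_0$ and $\|e\|_s^q\le C(V(e)+\rho^q)$.*

*ii) If $P\in\mathfrak P_\mu(K)$ is scalar and $\mathcal E_\mu<\infty$, then $|V'(e)Pe|\le C\mathcal E_\mu$. If also $p(x,\xi)\le-\kappa|\xi|^\mu$, then*

$$V'(e)Pe\le-c\,\mathcal E_\mu+C\mathcal E_0.$$

*iii) If $P\in\mathfrak P_2(K)$ is $\ell^2$-valued, $|p(x,\xi)|\ge\kappa|\xi|^2$ and $\mathcal E_4<\infty$, then*

$$V''(e)[Pe+h]\le-c\,\mathcal E_4+C\big(\mathcal E_0+\rho^q+\rho^{q-2}\|h\|_\sigma^2\big).$$

*iv) $|V'(e)f|\le C\rho^{q/2-1}\mathcal E_2^{1/2}\|f\|_{\sigma-1}$.*

*In ii)–iv), the sums of the absolute values of the terms obey the same bounds with $-c$ replaced by $C$.*

*Proof.* Constants denoted $c_0,C_0$ are independent of $\delta$ and $\eta$.

a) Let $P\in\mathfrak P_\mu(K)$ and put

$$p_\nu=p(x_\nu,\xi_\nu),\qquad R_{n\nu}=2^{-\mu n}v_{n\nu}(Pe)-p_\nu v_{n\nu}(e),\qquad t_{nk}=\eta2^{-N|n-k|}\|S_ke\|.$$

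Note that $t_{nk}\le\eta\|\omega_ne\|\le z_{n\nu}$. We claim that

$$\|R_{n\nu}\|^2\le(C_0\delta^2+C4^{-n})z_{n\nu}^2+C_0\sum_k2^{12|n-k|}t_{nk}^2.\tag{2.6}$$

Write $\approx$ for equality up to an error of norm at most $C2^{-n}\|\omega_ne\|$. Such errors are admissible in (2.6). Since $\|v_{n\nu}(Qe)\|\le C2^{-Nn}\|e\|_{-N}\le C\|\omega_ne\|$, we may assume $Q=0$.

By (1.3), $T_{p_\gamma}$ connects only comparable frequencies. Young's convolution inequality therefore gives $\|\omega_nPe\|\le C_0\|\omega_n\Lambda^\mu e\|$, and the second component of $R_{n\nu}$ is covered by the last term of (2.6).

The first component is $\approx0$ if $n=0$, so let $n\ge1$. The operator $\phi_\nu(2^{-n}D)T_{p_\gamma}-p_\gamma\phi_\nu(2^{-n}D)$ has the Fourier kernel

$$\hat p_\gamma(\xi-\xi')\big[\pi(\xi,\xi')\phi_\nu(2^{-n}\xi)-\phi_\nu(2^{-n}\xi')\big].$$

By (1.3), the bracket vanishes unless $|\xi'|$ is comparable to $2^n$, and it is bounded by $C2^{-n}\langle\xi-\xi'\rangle$. Applying Young's inequality again and discarding the terms with $|\gamma|<\mu$, we get

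$$2^{-\mu n}\Pi_{n\nu}Pe\approx\sum_{|\gamma|=\mu}p_\gamma\,\chi_\nu\,2^{-\mu n}\partial^\gamma\phi_\nu(2^{-n}D)e.$$

Choose $\psi_\gamma\in C_c^\infty(\mathbb R^d)$ equal to $(i\xi)^\gamma-(i\xi_\nu)^\gamma$ on the support of $\phi_\nu$, with $|\psi_\gamma|\le C_0\delta$. By the same kernel estimate, the commutator of $\chi_\nu$ and $\psi_\gamma(2^{-n}D)$ has norm at most $C2^{-n}$ on $L^2$. Hence

$$2^{-\mu n}\Pi_{n\nu}Pe\approx p(\cdot,\xi_\nu)\Pi_{n\nu}e+\sum_{|\gamma|=\mu}p_\gamma\,\psi_\gamma(2^{-n}D)\Pi_{n\nu}e.$$

The last sum has norm at most $C_0\delta z_{n\nu}$, and $|p(\cdot,\xi_\nu)-p_\nu|\le C_0\delta$ on the support of $\chi_\nu$. This proves (2.6).

b) For $0\le\lambda\le6$ put $\tilde{\mathcal E}_\lambda=\sum_{n,\nu}2^{n(sq+\lambda)}\Theta_n(z_{n\nu})$. By (2.4),

$$Z_{n\nu}^{q-2}t_{nk}^2\le\Theta_n(t_{nk})\le\eta^q\,2^{(2M-Nq)|n-k|}\,\Theta_k(\|S_ke\|).\tag{2.7}$$

By (2.3), $\max_\nu z_{n\nu}\ge\|S_ne\|/m$ and $z_{n\nu}^2\le C\sum_kt_{nk}^2$. Together with (2.2), (2.4) and (2.7), this yields

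$$m^{-2}\mathcal E_\lambda\le\tilde{\mathcal E}_\lambda\le C\mathcal E_\lambda.$$

Since $\frac q2\Theta_n(z)\le Z^q-\rho_n^q\le\Theta_n(z)$ and $\|e\|_s^q\le C\sum_n2^{nsq}\|S_ne\|^q$, assertion i) follows.

Now let $\lambda\in\{2,4,6\}$. Combine (2.6) with (2.7), and use $2^{n(sq+\lambda)}\le2^{k(sq+\lambda)}2^{(|s|+6)|n-k|}$ and the third condition in (2.2). The result is

$$\sum_{n,\nu}2^{n(sq+\lambda)}Z_{n\nu}^{q-2}\|R_{n\nu}\|^2\le C_0(\delta^2+m^3\eta^q)\,\tilde{\mathcal E}_\lambda+C\mathcal E_{\lambda-2}.\tag{2.8}$$

The number $m$ depends only on $\delta$. Choosing first $\delta$ and then $\eta$, we can make the coefficient of $\tilde{\mathcal E}_\lambda$ as small as we wish.

c) In ii) we have $2^{-\mu n}(v(e),v(Pe))=p_\nu z^2+(v(e),R)$. Its absolute value is at most $C_0(z^2+\|R\|^2)$. If $p_\nu\le-\kappa$, it is bounded above by $-c_0z^2+C_0\|R\|^2$. Since $Z^{q-2}z^2=\Theta_n(z)$, assertion ii) follows from (2.8) with $\lambda=\mu$ and from (2.5).

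d) In iii) write $v(Pe+h)=4^n(p_\nu v(e)+R')$, where $R'=R+4^{-n}v(h)$. As $p_\nu$ is real and $\kappa\le|p_\nu|\le C_0$, the sum over $j$ in the definition of $V''$ is at most $16^n$ times

$$|p_\nu|^2z^2\Big(1-(2-q)\frac{z^2}{Z^2}\Big)+6|p_\nu|z\|R'\|+\|R'\|^2.$$

Because $z^2/Z^2=1-\rho_n^2/Z^2$, the first term is at most $-(1-q)|p_\nu|^2z^2+2|p_\nu|^2\rho_n^2$. The whole expression is thus at most

$$-c_0z^2+C_0\big(\rho_n^2+\|R\|^2+16^{-n}\|v(h)\|^2\big).$$

Multiply by $2^{n(sq+4)}Z^{q-2}$ and sum. The term with $R$ is absorbed by means of (2.8) and (2.5). For the other two terms, use $Z\ge\rho_n$ and note that (2.2) and (2.3) give

$$\sum_{n,\nu}2^{n(sq+4)}\rho_n^q\le C\rho^q,\qquad \sum_{n,\nu}2^{nsq}\rho_n^{q-2}\|v(h)\|^2\le C\rho^{q-2}\|h\|_\sigma^2.$$

This proves iii). Finally, by the Cauchy–Schwarz inequality,

$$|V'(e)f|^2\le\tilde{\mathcal E}_2\sum_{n,\nu}2^{n(sq-2)}\rho_n^{q-2}\|v(f)\|^2,$$

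which gives iv). The same estimates bound the series of absolute values. $\square$

The Itô formula will be used in the following form. Let $U=V+V_0$, where $V_0$ is a nonnegative multiple of $\langle e,\varpi e\rangle$ or of $(1+\|e\|^2)^{q/2}$. For an $L^2$-valued Itô process with $de=f\,dt+h\,dW$, write $LU=U'(e)f+\frac12U''(e)[h]$.

**Lemma 2.6.** *Let $\tau\le T$ be a stopping time. Suppose that $U(e)$ and the sum of the absolute values of the terms of $LU$ are almost surely integrable over $[0,\tau]$. Let $LU\le-\psi_1+\psi_2U+\psi_3$ there, where the $\psi_i$ are nonnegative and $\psi_2$ is deterministic and bounded. Then*

$$\mathbf EU(e_\tau)+\mathbf E\int_0^\tau\psi_1\,dt\le\exp\Big(\int_0^T\psi_2\,dt\Big)\Big(U(e_0)+\mathbf E\int_0^\tau\psi_3\,dt\Big).$$

*Proof.* Restrict the sum defining $V$ to $n\le n_1$. The resulting function $U_{n_1}\ge0$ is smooth on $L^2$, so the usual Itô formula applies to $\exp(-\int_0^t\psi_2)\,U_{n_1}(e_t)$. Stop when either of the two integrals in the hypothesis reaches $i$. The local martingale is then bounded below and has nonpositive expectation. Let $n_1\to\infty$, using monotone and dominated convergence. Insert the bound on $LU$ and let $i\to\infty$, using Fatou's lemma. $\square$

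In our applications to processes with paths continuous in $C^\infty$, the integrability hypothesis follows from Proposition 2.5. Applying the lemma at hitting times gives maximal inequalities.

In the next two proofs $s\ge0$ is an integer, $q=9/10$, $M=s+5$, $\sigma=s+3$, and $N$ is large. Then (2.2) holds.

*Proof of Theorem 2.1.* a) Fix $K>\|y\|_{s_0}+2$. Let $\theta(u)\in[0,1]$ be a Lipschitz function of $\|u\|_{s_0}$ which equals $1$ if $\|u\|_{s_0}\le K$ and $0$ if $\|u\|_{s_0}\ge K+1$. For $\varepsilon\in(0,1)$ consider

$$dX^\varepsilon=\big(-\varepsilon\Lambda^6X^\varepsilon+\alpha\,(\theta^2F)(X^\varepsilon)\big)dt+\alpha\,(\theta G)(X^\varepsilon)\,dW,\qquad X^\varepsilon_0=y.$$

The maps $\theta^2F$ and $\theta G$ are Lipschitz from $H^{s_0}$ to $H^{s_0-2}$. By Moser's inequality they have linear growth from $H^r$ to $H^{r-2}$ for all $r\ge s_0$. The operator $\exp(-\varepsilon t\Lambda^6)$ maps $H^{r-2}$ to $H^{r+1/2}$ with norm at most $C_\varepsilon t^{-5/12}$. Since $5/12<1/2$, the fixed point and factorization arguments of [DZ, Chapter 7] give a global solution in $H^{s_0}$. Raising $r$ in steps of $1/2$ shows that its paths are continuous in $C^\infty$.

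b) We show that $\sup_{t\le T}\|X^\varepsilon_t\|_s$ is bounded in probability, uniformly in $\varepsilon$, for every $T$ and every integer $s>s_0$. Take $\rho=1$. As long as $\|X^\varepsilon\|_{s-1}\le K'$, Lemma 1.2 writes each of $F(X^\varepsilon)$ and $G(X^\varepsilon)$ as an operator from $\mathfrak P_2(C)$ applied to $X^\varepsilon$, plus a term bounded in $H^\sigma$. By (N) and compactness, the symbol corresponding to $G$ is uniformly nondegenerate. Proposition 2.5 and (2.5) give, on $[0,T]$,

$$LV\le C\varepsilon\mathcal E_0+\theta^2\big\{C\alpha(1+\mathcal E_2)+\alpha^2(-c\,\mathcal E_4+C\mathcal E_0+C)\big\}\le C(1+V).$$

For $s=s_0+1$ and $K'=K+1$ this holds on the whole of $[0,T]$, since $\theta=0$ outside the ball. Lemma 2.6 then gives the claim for this $s$. For larger $s$, stop when $\|X^\varepsilon\|_{s-1}$ reaches $K'$ and use induction.

c) Let $\tau^\varepsilon$ be the first time at which $\|X^\varepsilon\|_{s_0}=K$, and let $w=X^\varepsilon-X^{\varepsilon'}$. We claim that for all $r$ and $T$

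$$\sup_{t\le T\wedge\tau^\varepsilon\wedge\tau^{\varepsilon'}}\|w_t\|_r\to0\quad\text{in probability as }\varepsilon,\varepsilon'\to0.\tag{2.9}$$

On this interval

$$dw=(-\varepsilon\Lambda^6w+\alpha P_1w+f)\,dt+\alpha P_2w\,dW,\qquad f=(\varepsilon'-\varepsilon)\Lambda^6X^{\varepsilon'}.$$

Here $P_1$ and $P_2$ are the linearizations of $F$ and $G$, averaged over the segment from $X^{\varepsilon'}$ to $X^\varepsilon$. By (N) there is $\varepsilon_0=\varepsilon_0(K)>0$ such that the symbol of $P_2$ is uniformly nondegenerate while $\|w\|_{s_0}\le\varepsilon_0$.

Stop also when $\|w\|_{s_0}$ reaches $\varepsilon_0$, and when a fixed, sufficiently high Sobolev norm of $X^\varepsilon$ or $X^{\varepsilon'}$ reaches $K'$. Until then $P_1,P_2\in\mathfrak P_2(C)$ and $\|f\|_2\le C(\varepsilon+\varepsilon')$. Proposition 2.5 with $s=0$ and $\rho=\varepsilon+\varepsilon'$ gives $LV\le C(V+\rho^q)$. Hence $\mathbf E\|w_\tau\|^q\le C\rho^q$ for every stopping time $\tau$ in the shortened interval.

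So $\sup\|w\|\to0$ in probability on that interval. By b) and interpolation the same holds for all Sobolev norms. In particular, the probability of stopping at the level $\varepsilon_0$ tends to zero. By b), the probability of stopping at the level $K'$ is uniformly small for large $K'$. This proves (2.9).

The same argument with $\varepsilon=\varepsilon'=0$ and $\rho\downarrow0$ shows that two smooth solutions of (1.1) coincide as long as both exist.

d) By (2.9) and the Borel–Cantelli lemma there are $\varepsilon_i\to0$ such that the processes $X^i=X^{\varepsilon_i}$ satisfy, almost surely for all large $i$,

$$\|X^i-X^{i+1}\|_{s_0+i}\le2^{-i}\quad\text{on }[0,\,i\wedge\tau^{\varepsilon_i}\wedge\tau^{\varepsilon_{i+1}}].$$

Put $\zeta_i=i\wedge\inf\{t:\|X^i_t\|_{s_0}\ge K-2^{1-i}\}$. For large $i$ the last estimate gives $\zeta_i\le\zeta_{i+1}$, and it holds on all of $[0,\zeta_i]$. So the sequence converges in $C^\infty$, uniformly on each of these intervals, to a process $X$. If $\zeta_i<i$, then $\|X_{\zeta_i}\|_{s_0}\ge K-2^{2-i}$.

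Passing to the limit in the equation, we obtain a smooth solution of (1.1) up to the first time at which $\|X\|_{s_0}=K-1$, or for all times if there is no such time. By uniqueness these solutions are consistent. Letting $K\to\infty$ gives the maximal one. $\square$

*Proof of Theorem 2.2.* a) Put $a_1(t)=\int_0^t\alpha$, $\bar u_t=\bar u(a_1(t))$ and $e_t=X_t-\bar u_t$. Then

$$de=\alpha\big(F(\bar u_t+e)-F(\bar u_t)\big)dt+\alpha\,G(\bar u_t+e)\,dW.$$

Choose $\varepsilon_0\le1$ such that the ellipticity in (H2) holds at $\bar u_t+e$, with the constant $\kappa/2$, whenever $\|e\|_{s_0}\le\varepsilon_0$. Let $s>s_0$ and $\rho=1$, and suppose that $\|e\|_{s_0}\le\varepsilon_0$ and $\|e\|_{s-1}\le K$. Since $\rho_n^2+\|S_ne\|^2\le C4^{-n(s-1)}$, we have

$$\|e\|_{s-1}^2\le C\mathcal E_0.\tag{2.10}$$

The trajectory $\bar u$ is bounded in $C^\infty$, so Lemma 1.2 applies to $F(\bar u_t+\cdot)$ and $G(\bar u_t+\cdot)$ uniformly in $t$. Proposition 2.5 gives

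$$LV\le\alpha\big(-c\,\mathcal E_2+C\mathcal E_0+C\mathcal E_2^{1/2}\|e\|_{s-1}\big)+\alpha^2\big(-c\,\mathcal E_4+C\mathcal E_0+C\big).$$

By (2.10), (2.5) and $\Theta_0(\|e\|)\le\|e\|^2\le1$, it follows that

$$LV\le\alpha\big(C\|e\|^2-c\|e\|_{s-1}^2\big)+C\alpha^2,\tag{2.11}$$

with constants independent of $\alpha$.

b) For $\|e\|_{s_0}\le\varepsilon_0$, hypothesis (H3) and the mean value theorem give

$$L\langle e,\varpi e\rangle\le\alpha\Big(-2\kappa\|e\|^2+C\big(\|\bar u_t-u_*\|_{s_0}+\|e\|_{s_0}\big)\|e\|_{s_0}^2\Big)+C\alpha^2.$$

Take $s=s_0+1$, $K=1$ and $U=V+K_1\langle e,\varpi e\rangle$, with $K_1$ so large that the term $C\|e\|^2$ in (2.11) is cancelled. Then decrease $\varepsilon_0$, which does not affect the constants. Choose $t_0$ such that $\|\bar u(t)-u_*\|_{s_0}$ is sufficiently small for $t\ge t_0$. Using (2.10), we obtain

$$LU\le-c\,\alpha\|e\|_{s_0}^2+C\alpha\mathbf 1_{\{a_1(t)\le t_0\}}U+C\alpha^2$$

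up to the time $\tau=\inf\{t<\zeta:\|e_t\|_{s_0}\ge\varepsilon_0\}$, where $\inf\emptyset=\infty$. We may assume $\|e_0\|_{s_0}<\varepsilon_0$, since otherwise the assertion is trivial for large $C$.

The coefficient of $U$ has integral at most $Ct_0$. Moreover, $U(e_0)\le C\|e_0\|_{s_0+4}^2$ by (2.2) and $\Theta_n(t)\le\rho_n^{q-2}t^2$, while $U(e_\tau)\ge c\varepsilon_0^2$ on $\{\tau<\infty\}$. Lemma 2.6 yields

$$\mathbf P\{\tau<\infty\}+\mathbf E\int_0^\tau\alpha\|e\|_{s_0}^2\,dt\le C\Big(\|e_0\|_{s_0+4}^2+\int_0^\infty\alpha^2\,dt\Big).\tag{2.12}$$

By Definition 1.1, $\zeta=\infty$ on $\{\tau=\infty\}$.

c) Up to $\tau$, the drift of $\langle e,\varpi e\rangle$ is bounded in absolute value by $C(\alpha\|e\|_{s_0}^2+\alpha^2)$, and its quadratic variation is at most $C\int\alpha^2$. Hence $\langle e_t,\varpi e_t\rangle$ converges almost surely on $\{\tau=\infty\}$. The limit is zero, by (2.12) and $\alpha\notin L^1$.

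For $s>s_0$, stop also when $\|e\|_{s-1}$ reaches $K$. By (2.11), (2.12) and Lemma 2.6, $\mathbf E\|e_{\tau'}\|_s^q$ is bounded over all bounded stopping times $\tau'$ in the shortened interval. Letting $K\to\infty$ and using induction on $s$, we get $\sup_{t<\tau}\|e_t\|_s<\infty$ almost surely for every $s$. By interpolation, $e_t\to0$ in $C^\infty$ on $\{\tau=\infty\}$. Since $\bar u_t\to u_*$, the theorem follows from (2.12). $\square$

*Proof of Theorem 2.3.* In terms of $e=X-u_*$ and $\Gamma(e)=g(u_*+e)-g(u_*)$, the equation is

$$de=\alpha\big(Ae+\Gamma(e)\big)dt+\alpha\big(Be+G(u_*)\big)dW.\tag{2.13}$$

Put $\vartheta=1/(d+2)$, $N=40$ and $\varrho=N(1-q)$. Except in step c), we take

$$s=\vartheta/2,\qquad M=4+\vartheta,\qquad \sigma=2+\vartheta,\qquad \rho=1.$$

For every $q\in(9/10,1)$ sufficiently close to $1$, conditions (2.2) hold and $sq+\varrho<1$. Fix such a $q$.

a) We first show that

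$$\|\Gamma(e)\|_1\le C\|e\|_1,\qquad\text{and}\qquad \|\Gamma(e)\|_{1+\vartheta}\le C\|e\|_2\ \text{ if }\|e\|_2\le1.\tag{2.14}$$

We have $\nabla\Gamma(e)=b\nabla e+(b-g'(u_*))\nabla u_*$ with $b=g'(u_*+e)$, and the first bound follows. The same argument applied to $g'$ gives $\|b-g'(u_*)\|_1\le C\|e\|_1$.

If $\|e\|_2\le1$, then $b$ is bounded in $L^\infty\cap H^1$, so that $\|b(\cdot+x)-b\|_{L^{d+2}}\le C|x|^{2\vartheta}$. By Hölder's inequality and the embedding $H^1\subseteq L^{2(d+2)/d}$, the $L^2$-modulus of continuity of $b\nabla e$ is at most $C|x|^{2\vartheta}\|e\|_2$. Thus $\|b\nabla e\|_\vartheta\le C\|e\|_2$, which proves (2.14).

b) Suppose that $i\in\{0,1\}$, $sq+\varrho<i$ and $\|f\|_i\le C\|e\|_i$. Then, for any $s$ satisfying this inequality and any $\rho$,

$$|V'(e)f|\le C\sum_k2^{k(i+\varrho)}\|S_ke\|^q.\tag{2.15}$$

Indeed, for $e\ne0$ the $(n,\nu)$-th term is at most $C2^{n(sq-i)}z_{n\nu}^{q-1}\sum_k2^{ki}\|S_ke\|$ in absolute value, and $z_{n\nu}\ge\eta2^{-N(n+k)}\|S_ke\|$ for each $k$.

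We deduce that for every $\varepsilon>0$

$$|V'(e)\Gamma(e)|\le\varepsilon\mathcal E_2+C_\varepsilon\mathcal E_0.\tag{2.16}$$

Let $\lambda=q(2-s)<2$ and $t_k=4^k\|S_ke\|$. Since $4^k\rho_k\le1$,

$$\mathcal E_\lambda\ge\sum_kt_k^2(1+t_k^2)^{q/2-1}\ge c\min\{1,\|e\|_2^2\}.$$

If $\|e\|_2\le1$, then (2.14) and Proposition 2.5 iv) bound the left side of (2.16) by $C(\mathcal E_2\mathcal E_\lambda)^{1/2}$, and (2.5) applies.

If $\|e\|_2>1$, use (2.15) with $i=1$ and the inequality $t^q\le C_{\varepsilon'}\Theta_k(t)+\varepsilon'\rho_k^q$. Since $1+\varrho<2$, the left side of (2.16) is at most $\varepsilon'\mathcal E_2+C_{\varepsilon'}\mathcal E_0+C\varepsilon'$. In this case $1\le C\mathcal E_2$, so (2.16) follows again.

Only (2.14) was used about $\Gamma$. Hence (2.16) also holds for $S_{\le k}\Gamma(e)$, uniformly in $k$.

c) To prove pathwise uniqueness, let $w$ be the difference of two solutions. Then

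$$dw=\alpha(Aw+f)\,dt+\alpha Bw\,dW,\qquad \|f\|\le C\|w\|,\qquad w_0=0.$$

Take $s=-3$, $M=2$, $\sigma=0$ and any $\rho>0$. Conditions (2.2) hold. Since $\mathcal E_4(w)\le C\|w\|_2^q$, Lemma 2.6 is applicable. We have $\varrho<\min\{4-3q,\,2q\}$, so (2.15) with $i=0$ and (2.4) give

$$|V'(w)f|\le\varepsilon\mathcal E_4+C_\varepsilon\mathcal E_0+C\rho^q.$$

With Proposition 2.5 this yields $LV\le C(V+\rho^q)$ on $[0,T]$. Hence $\mathbf E\|w_t\|_{-3}^q\le C\rho^q$, and letting $\rho\downarrow0$ gives $w=0$.

d) To prove existence, add $-\varepsilon\Lambda^6e$ to the drift of (2.13), and apply $S_{\le1/\varepsilon}$ to $\Gamma(e)$ and to $e_0$. The remaining coefficients are Lipschitz from $H^r$ to $H^{r-2}$ for all $r\ge0$. As in the proof of Theorem 2.1, there is a global smooth solution $e^\varepsilon$.

By Proposition 2.5 and (2.16), $LV\le-c\,\mathcal E_4+C(1+V)$ on $[0,T]$, uniformly in $\varepsilon$. Also $V(e_0^\varepsilon)\le C\|e_0\|_1^q$. So $\mathbf E\int_0^T\mathcal E_4(e^\varepsilon)\,dt$ is bounded, and $\sup_{t\le T}\|e^\varepsilon_t\|_s$ is bounded in probability. The equation then gives equicontinuity in probability in $H^{-6}$. Since $s>0$, the laws of $e^\varepsilon$ are tight in $C([0,T];L^2)$.

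When tested against smooth functions, the coefficients of (2.13) are continuous on $L^2$. Every limit in law is therefore a solution in the sense of distributions. By Fatou's lemma it satisfies $\int_0^T\mathcal E_4\,dt<\infty$. Its paths lie in $L^2(0,T;H^2)$, because

$$(1+\|e\|^2)^{q/2-1}\|e\|_2^2\le C\mathcal E_{4-sq}\le C\mathcal E_4.\tag{2.17}$$

A joint limit of two subsequences, taken together with $W$, consists of two solutions driven by the same Wiener process. By c) it is concentrated on the diagonal. By the Gyöngy–Krylov criterion [GK, Lemma 1.1], a tight sequence with this property converges in probability. This gives the solution on the given probability space.

e) By Proposition 2.5 ii), (2.16) and (2.5),

$$V'(e)\big(Ae+\Gamma(e)\big)\le C_1\Theta_0(\|e\|).$$

Let $V_0=K_1(1+\|e\|^2)^{q/2}$ and $U=V+V_0$. By (2.1), $V_0'(e)(Ae+\Gamma(e))\le-K_1q\kappa\,\Theta_0(\|e\|)$. We fix $K_1=C_1/(q\kappa)$, so that the contribution of the drift to $LU$ is nonpositive. By (2.17), $V_0''(e)[G(X)]\le C(1+\mathcal E_{4-sq})$. Proposition 2.5 iii) and (2.5) now give

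$$LU\le-c\,\alpha^2\mathcal E_4+C\alpha^2U.$$

Since $\alpha\in L^2$, Lemma 2.6 shows that $\sup_t\mathbf E\|e_t\|^q<\infty$, and that $\sup_t\|e_t\|$ and $\int_0^\infty\alpha^2\mathcal E_4\,dt$ are almost surely finite. By (2.17),

$$\int_0^\infty\alpha^2\|G(X_t)\|^2\,dt<\infty\quad\text{almost surely}.$$

Consequently the right side of the identity

$$\|e_t\|^2-2\int_0^t\alpha\langle F(X),e\rangle\,dr=\|e_0\|^2+\int_0^t\alpha^2\|G(X)\|^2dr+2\sum_j\int_0^t\alpha\langle e,G(X)_j\rangle\,dW^j$$

has a finite limit almost surely. By (2.1), the second term on the left is nondecreasing and dominates $2\kappa\int_0^t\alpha\|e\|^2dr$. So $\|e_t\|^2$ converges and $\int_0^\infty\alpha\|e\|^2dt<\infty$. As $\alpha\notin L^1$, the limit is zero.

Moments of order less than $q$ converge by uniform integrability, and $q$ may be taken arbitrarily close to $1$. $\square$

## 3 Examples

In the first two examples $a>0$ and $f_0$ are smooth functions on $\mathbb T^d$, the gain satisfies (A) and (H1), and $\beta\in C^\infty(\mathbb T^d;\ell^2)$ does not vanish anywhere. The individual components $\beta_j$ may change sign and may be arbitrarily large.

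**Example 3.1.** Consider (1.2) with a smooth $g$ such that $g',g'',g'''$ are bounded and $g'\le-\kappa$. The elliptic equation has a unique weak solution $u_*$ by strong monotonicity, and $u_*$ is smooth by elliptic regularity. Inequality (2.1) is immediate, and (N) holds because $\sum_{|\gamma|=2}G_\gamma\xi^\gamma=\beta(x)|\xi|^2$.

By Theorem 2.3, the procedure is globally well posed and converges to $u_*$ in $L^2$ almost surely from every $y\in H^1$. The conclusion persists if smooth additive errors and arbitrary linear errors of order at most one, with smooth coefficients, are added to $G$.

**Example 3.2.** Let $p\ge1$ and $\mathcal A(w)=(1+|w|^2)^{(p-2)/2}w$ for $w\in\mathbb R^d$. Put

$$F(u)=\operatorname{div}\big(a\mathcal A(\nabla u)\big)-u-f_0,\qquad G(u)_j=\operatorname{div}\big(\beta_j\mathcal A(\nabla u)\big).$$

This is a nondegenerate $p$-Laplace equation, or for $p=1$ the capillarity equation, with a noisy coefficient. The Jacobian matrix of $\mathcal A$ is positive definite, so (N) holds. At any smooth root $u_*$, hypotheses (H2) and (H3) hold with $\bar u\equiv u_*$ and $\varpi=1$.

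For the gain $\alpha(t)=1/(t+t_1)$, Theorem 2.2 bounds the probability of failure by $C(\|y-u_*\|_{s_0+4}^2+1/t_1)$. For any $y$ from which the deterministic flow converges to $u_*$ in $C^\infty$, it gives the bound $C(y)/t_1$.

The same applies to the fully nonlinear operator $F(u)=\Psi(\nabla^2u)-u-f_0$ observed with the relative error $G(u)_j=\beta_j\Psi(\nabla^2u)$, where $\Psi$ is smooth and has a positive definite derivative. The principal eigenvalue of $A_*$ is $-1$, so Remark 2.4 gives (H3).

**Example 3.3.** Explicit solutions show that several restrictions cannot be removed. Let $F(u)=\Delta u-u$ and $\hat y(\xi)=e^{-|\xi|}$, and put $a_i(t)=\int_0^t\alpha^i$ for $i=1,2$.

a) For one Wiener process and $G(u)=\Delta u$, Theorem 2.3 applies, and

$$\hat X_t(\xi)=\hat y(\xi)\exp\Big(-\langle\xi\rangle^2a_1(t)-\tfrac12|\xi|^4a_2(t)-|\xi|^2\int_0^t\alpha\,dW\Big).$$

Hence

$$\mathbf E|\hat X_t(\xi)|^q=\exp\big(\tfrac12q(q-1)|\xi|^4a_2(t)-q\langle\xi\rangle^2a_1(t)-q|\xi|\big).$$

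It follows that $\mathbf E\|X_t\|_r^q=\infty$ for all $q>1$, $t>0$ and $r\in\mathbb R$.

b) If the same equation is read in the Stratonovich sense, the term with $|\xi|^4$ disappears from the formula for $\hat X_t$. Since $a_1(t)+\int_0^t\alpha\,dW$ is negative at arbitrarily small times, there is no local solution even in the space of distributions.

c) If $G(u)=\partial_1u$, then (N) fails and $|\hat X_t(\xi)|=\exp\big(\frac12\xi_1^2a_2(t)-\langle\xi\rangle^2a_1(t)-|\xi|\big)$. There is no solution if $\alpha>2$ near $t=0$. This is the classical obstruction of [KR].

d) The theorems do not extend to systems. Let $u$ be $\mathbb C^2$-valued and $G(u)_j=\sigma_j\Delta u$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. For a unit vector $v$ we have $\sum_j|\sigma_jv|^2=3$ and $\sum_j\langle\sigma_jv,v\rangle^2=1$. By the Itô formula, $\log|\hat X_t(\xi)|-\log|\hat y(\xi)|$ is Gaussian with mean $\frac12|\xi|^4a_2(t)-\langle\xi\rangle^2a_1(t)$ and variance $|\xi|^4a_2(t)$. If $|\hat y(\xi)|=e^{-|\xi|}$, then for each $t>0$ the $\hat X_t(\xi)$ are almost surely not the Fourier coefficients of a distribution, whatever the gain.

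## References

[AV] A. Agresti, M. Veraar: Nonlinear parabolic stochastic evolution equations in critical spaces Part I. Stochastic maximal regularity and local existence, *Nonlinearity 35* (2022), 4100–4210.

[BMX] M. Bagnara, M. Maurelli, F. Xu: No blow-up by nonlinear Itô noise for the Euler equations, preprint, 2023.

[Bo] J.-M. Bony: Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup. (4) 14* (1981), 209–246.

[BV] Z. Brzeźniak, M. Veraar: Is the stochastic parabolicity condition dependent on $p$ and $q$?, *Electron. J. Probab. 17* (2012), no. 56.

[DZ] G. Da Prato, J. Zabczyk: *Stochastic equations in infinite dimensions*, 2nd ed., Cambridge University Press, Cambridge 2014.

[DLZ] K. Du, J. Liu, F. Zhang: Stochastic Hölder continuity of random fields governed by a system of stochastic PDEs, *Ann. Inst. Henri Poincaré Probab. Stat. 56* (2020), 1230–1250.

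[GHV] M. V. Gnann, J. Hoogendijk, M. C. Veraar: Higher order moments for SPDE with monotone nonlinearities, arXiv:2203.15307.

[GK] I. Gyöngy, N. Krylov: Existence of strong solutions for Itô's stochastic equations via approximations, *Probab. Theory Related Fields 105* (1996), 143–158.

[KaR] R. L. Karandikar, B. V. Rao: Stochastic approximation in infinite dimensions, arXiv:2402.17258.

[Kh] R. Khasminskii: *Stochastic stability of differential equations*, 2nd ed., Springer, Heidelberg 2012.

[KR] N. V. Krylov, B. L. Rozovskiĭ: Stochastic evolution equations, *J. Soviet Math. 16* (1981), 1233–1277.

[LoR] S. V. Lototsky, B. L. Rozovskii: Stochastic parabolic equations of full second order, arXiv:0706.2390.

[Me] Y. Meyer: Remarques sur un théorème de J.-M. Bony, *Rend. Circ. Mat. Palermo (2)*, Suppl. 1 (1981), 1–20.

[NCh] M. B. Nevel'son, R. Z. Khas'minskiĭ: *Stochastic approximation and recursive estimation*, American Mathematical Society, Providence 1973.

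[Pa] E. Pardoux: *Équations aux dérivées partielles stochastiques non linéaires monotones*, Thèse, Université Paris Sud, 1975.

[SZ] J. Seidler, F. Žák: A note on continuous-time stochastic approximation in infinite dimensions, *Electron. Commun. Probab. 22* (2017), no. 36, 1–13.

[Ta] T. Tao: Global regularity of wave maps I. Small critical Sobolev norm in high dimension, *Internat. Math. Res. Notices* (2001), no. 6, 299–328.
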